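\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,natbib}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide,label=\textbf{\upshape(\alph*)},ref=(\alph*),labelindent=0pt,itemsep=.3ex}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remarks}[Thm]{Remarks}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}\newcommand{\e}{\mathrm e}
\newcommand{\B}{\mathrm B}\newcommand{\Hy}{\mathrm H}
\renewcommand{\phi}{\varphi}\renewcommand{\theta}{\vartheta}
\renewcommand{\epsilon}{\varepsilon}\renewcommand{\rho}{\varrho}
\renewcommand{\arraystretch}{1.25}

\begin{document}
\title[Optimal constants for the continuity correction]
{Optimal constants for continuity corrected normal approximations to symmetric hypergeometric laws and symmetric Bernoulli convolutions}
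\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a symmetric binomial law with variance $\sigma^2$, the normal approximation with continuity correction gives every interval probability up to an error of $0.01694\ldots/\sigma^2$. This optimal bound of van Nerven (2024) is one of the four theorems proposed for teaching by Mattner (2025). We determine how far it extends and how far it can be improved.

The same bound holds for all nondegenerate symmetric hypergeometric laws with exactly one exception, which needs the constant $0.01771\ldots$\,. For symmetric Bernoulli convolutions, the optimal constant is $0.0828\ldots$\,. Along sequences of arbitrary Bernoulli convolutions with $\sigma\to\infty$, the least possible asymptotic constant is $0.01284\ldots$\,.
\end{abstract}
\maketitle

\setcounter{section}{-1}
\section{Introduction}
Let $P$ be a law on $\Z$ with mean $\mu$ and standard deviation $\sigma\in\mathopen]0,\infty\mathclose[$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. The worst error of the continuity corrected normal approximation to an interval probability of $P$ is
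\[
 D(P)\ \coloneqq\ \sup_{a\le b}\,\Big|\,P(\,]a,b[\,)-\Big(\Phi\big(\tfrac{b-\mu}{\sigma}\big)-\Phi\big(\tfrac{a-\mu}{\sigma}\big)\Big)\Big|\,,
\]
where $a,b\in(\Z+\frac12)\cup\{-\infty,\infty\}$. \citet{vanNerven} proved
\begin{equation}\label{Eq:vN}
 D(P)\ \le\ \frac{c_1}{\sigma^2}\qquad\text{with}\quad c_1\coloneqq\Phi(-3/\sqrt2\,)=0.016947\ldots
\end{equation}
for the symmetric binomial laws $P=\B_{n,1/2}$, with equality for $n=2$. This is Theorem~3.1 in \citet{Mattner}. The bounds of order $1/\sigma$ in that paper also cover hypergeometric laws, and indeed all \emph{Bernoulli convolutions} $\B_{p_1}\ast\dots\ast\B_{p_n}$, whereas \eqref{Eq:vN} is stated for binomial laws only. We ask what becomes of \eqref{Eq:vN} for the symmetric members of these larger classes.

Without continuity correction, the step from symmetric binomial laws, treated by \citet{HM}, to symmetric hypergeometric ones was taken by \citet{MS}, and there the optimal constant stays the same. With continuity correction, the explicit bounds known to us for the larger classes come from one-term Edgeworth expansions, whose correction term vanishes under symmetry. They go back to \citet{Uspensky} for binomial laws, and were developed for Bernoulli convolutions by \citet{Mikhailov}, \citet{Volkova}, and \citet{Neammanee}, the last with the bound $0.1618/\sigma^2$ for $\sigma\ge10$. They apply to hypergeometric laws, since these are Bernoulli convolutions by \citet{VM}.

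Theorems~\ref{Thm:Hyp} and~\ref{Thm:BC} give the optimal constants for the two symmetric classes, valid for all $\sigma>0$. Theorem~\ref{Thm:Lower} is a sharp asymptotic lower bound, which needs no symmetry. The proofs are in sections~\ref{sec:Tools}--\ref{sec:Proofs3}. Their numerical input consists of single values of elementary functions, of $\Phi$, and of the modified Bessel functions $I_0,I_1$, at points specified in the text.

\section{Symmetric hypergeometric laws: the binomial bound and its only exception}\label{sec:Hyp}
Let $\Hy_{n,r,b}$ be the law of the number of red balls among $n$ drawn without replacement from $r$ red and $b$ blue ones. If $\sigma>0$, this law is symmetric about its mean iff $r=b$ or $2n=r+b$, see \citet[Lemma~1.2(d)]{MS}. This case occurs, for example, in Fisher's exact test for two groups of equal size.

\begin{Thm}\label{Thm:Hyp}
Let $P$ be a symmetric hypergeometric law with $\sigma>0$. Then \eqref{Eq:vN} holds, unless $P$ is the law $\Hy_{2,2,2}$, which has the masses $\frac16,\frac46,\frac16$ at $0,1,2$. For that law,
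\[
 \sigma^2D(P)\ =\ \tfrac23\,\Phi\big(-\tfrac{\sqrt3}2\big)-\tfrac19\ =\ 0.017714\ldots\ >\ c_1\,.
\]
\end{Thm}

\begin{Remarks}\label{Rems:Hyp}
\begin{parts}
\item Hence $0.017714\ldots$ is the optimal constant for the whole class, and $D(P)\le0.018/\sigma^2$ is a version without exception.
\item For unbounded intervals the bounds may be halved, here and in Theorem~\ref{Thm:BC}.
\item Since $\Hy_{n,r,r}\to\B_{n,1/2}$ for $r\to\infty$, the theorem contains van Nerven's inequality, which our proof does not use. The case $n=2$ shows that $c_1$ cannot be lowered by excluding finitely many further laws.
\end{parts}
\end{Remarks}

\section{Symmetric Bernoulli convolutions: a constant almost five times as large}\label{sec:BC}
If $X,X'$ are independent with the same law $\B_{n,p}$, then $X-X'+n$ has the law $\B_{n,p}\ast\B_{n,1-p}$, a symmetric Bernoulli convolution whatever $p$ is. These examples turn out to be the worst ones.

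\begin{Thm}\label{Thm:BC}
Let $P$ be a Bernoulli convolution, symmetric about its mean and with $\sigma>0$. Then $D(P)\le c_2/\sigma^2$, where
\[
 c_2\coloneqq\max_{v>0}h(v)=0.0828\ldots\,,\qquad
 h(v)\coloneqq v\,\Big(\e^{-v}I_0(v)-2\Phi\big(\tfrac1{2\sqrt v}\big)+1\Big).
\]
No smaller constant is valid, not even for the laws $\B_{n,p}\ast\B_{n,1-p}$.
\end{Thm}

\begin{Remarks}\label{Rems:BC}
\begin{parts}
\item The maximum is attained at a unique $v_0$, with $1<v_0<1.02$. The bound is approached by $\B_{n,p}\ast\B_{n,1-p}$ with $p=v_0/(2n)$ and $n\to\infty$, and by the interval containing just the central atom.
\item The centred limit law is that of a difference of two independent Poisson variables with equal means. \citet{BCV} found such a law, with another variance, to be extremal for $\sigma\max_kP(\{k\})$. Our estimate for the central atom is theirs. The work lies in ruling out all longer intervals and all errors of the opposite sign.
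\end{parts}
\end{Remarks}

\section{A lower bound for large variances}\label{sec:Lower}
The extremal laws above have small variances, so one might hope for much better constants when $\sigma$ is large, at least for well chosen laws. But one cannot get below three quarters of $c_1$.

\begin{Thm}\label{Thm:Lower}
For every sequence of Bernoulli convolutions $P_k$, symmetric or not, with standard deviations $\sigma_k\to\infty$, we have
\[
 \liminf_{k\to\infty}\,\sigma_k^2D(P_k)\ \ge\ c_3\coloneqq\frac{\e^{-3/2}}{\sqrt{96\pi}}=0.012848\ldots\,.
\]
The limit exists and equals $c_3$ for $P_k=\Hy_{n_k,k,k}$ with $\frac{n_k}{2k}\to\frac{3-\sqrt5}6$.
\end{Thm}

\begin{Remarks}\label{Rems:Lower}
\begin{parts}
\item For symmetric hypergeometric laws with $\sigma\to\infty$, the possible limits of $\sigma^2D(P)$ form the interval $[c_3,\,0.015632\ldots]$. The upper endpoint is approached if half of the population is sampled.
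\item For symmetric Bernoulli convolutions, the corresponding interval is $[c_3,\,0.06489\ldots]$.
\end{parts}
\end{Remarks}

\section{Preparations for the proofs}\label{sec:Tools}
Let $X$ have a symmetric law $P$ on $\Z$, and put $S\coloneqq2(X-\mu)$ and $\nu\coloneqq\EE S^2=4\sigma^2$. Throughout, $j$ denotes a positive integer of the parity opposite to that of $S$, and
\[
 y\coloneqq\frac j{\sqrt\nu}\,,\qquad G_j(\nu)\coloneqq2\Phi(-y)\,,\qquad
 \Delta_j\coloneqq G_j(\nu)-\PP(|S|>j)\,.
\]
On $\Z+\frac12$, the difference of the two distribution functions being compared is odd about $\mu$, with the value $\Delta_j/2$ at $\mu+\frac j2$. Hence $D(P)=\sup_j|\Delta_j|$, and the errors for unbounded intervals are at most $D(P)/2$. We note that
\begin{equation}\label{Eq:G}
 G_j'(\nu)=\frac{y\phi(y)}\nu=\frac{y^3\phi(y)}{j^2}\,,\qquad
 G_j''(\nu)=\frac{y\phi(y)(y^2-3)}{2\nu^2}\,.
\end{equation}

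\subsection*{Fourier inversion}
Suppose that $\theta_0\in\{\frac\pi2,\pi\}$ and
\begin{equation}\label{Eq:inv}
 \PP(S=k)=\frac2\pi\int_0^{\theta_0}g(\theta)\cos(k\theta)\dd\theta
 \quad\text{ for all $k$ of the parity of $S$}.
\end{equation}
For $\theta>0$ and a real parameter $\kappa$, put
\[
 \psi(\theta)\coloneqq\frac{\e^{-\nu\theta^2/2}}\theta\,,\qquad
 R(\theta)\coloneqq\frac{g(\theta)}{\psi(\theta)\sin\theta}\,,\qquad
 A_\kappa(\theta)\coloneqq\frac{\theta^2}6-\frac{\kappa\nu\theta^4}{12}\,,
\]
with $R(\theta)\coloneqq0$ for $\theta\ge\theta_0$. Summing \eqref{Eq:inv} over $|k|<j$ produces the kernel $\sin(j\theta)/\sin\theta$, while $1-G_j(\nu)=\frac2\pi\int_0^\infty\sin(j\theta)\psi\dd\theta$. Therefore
\begin{equation}\label{Eq:Delta}
 \sigma^2\Delta_j=\frac\nu{2\pi}\int_0^\infty\sin(j\theta)\,(R-1)\,\psi\dd\theta\,.
\end{equation}
With $A_\kappa$ in place of $R-1$, the right hand side equals
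\[
 M(\kappa,y)\coloneqq\frac{y\phi(y)}{24}\big(2+\kappa(y^2-3)\big)\,,
\]
and so
\begin{equation}\label{Eq:rem}
 \big|\sigma^2\Delta_j-M(\kappa,y)\big|\ \le\ \frac\nu{2\pi}\int_0^\infty|R-1-A_\kappa|\,\psi\dd\theta\,.
\end{equation}
We will often use $\int_0^\infty\theta^{2i}\psi\dd\theta=2^{i-1}(i-1)!\,\nu^{-i}$ for $i\in\N$. The function $M$ is affine in $\kappa$, and differentiation gives its extrema over $y\ge0$:
\begin{equation}\label{Eq:M}
\begin{array}{c|ccccc}
 \kappa&-2&\frac14&\frac12&\frac23&1\\\hline
 \text{critical }y^2>0&\frac{7\pm\sqrt{33}}2&\sqrt6-1&1+\sqrt2&3&2\pm\sqrt3\\
 \max&0.06489\ldots&0.015632\ldots&0.013185\ldots&c_3&0.013575\ldots\\
 \min&-0.0082\ldots&0&0&0&-0.0055\ldots
\end{array}
\end{equation}

\subsection*{Mixtures of symmetric binomial laws}
Let $W_k$ be the sum of $k$ independent fair signs. In both of our classes, $S$ will have the law of $W_K$ with an independent random index $K$. Then $\EE K=\nu$ and
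\begin{equation}\label{Eq:mix}
 \Delta_j=G_j(\nu)-\EE\,T_j(K)\,,\qquad\text{where }T_j(k)\coloneqq\PP(|W_k|>j)\text{ for $k-j$ odd}.
\end{equation}
We have $T_j(k)=0$ for $k<j$, and $T_j(m+1)-T_j(m-1)=\frac jm\PP(W_m=j)\eqqcolon a_m$ for $m=j,j+2,\ldots$\,. Since $a_{m+2}/a_m=m(m+1)/((m+2)^2-j^2)$, these increments are nonincreasing if $j\in\{3,4\}$. We need the following values.
\begin{equation}\label{Eq:T}
\begin{array}{c|ccccc}
 k&j+1&j+3&j+5&j+7&j+9\\\hline
 T_3(k)&1/8&7/32&37/128&11/32\\
 T_4(k)&1/16&1/8&23/128&29/128&1093/4096\\
 T_5(k)&1/32&9/128&7/64\\
 T_6(k)&1/64&5/128&67/1024&189/2048
\end{array}
\end{equation}

\begin{Lem}\label{Lem:cos}
If $\theta^2\le2$, then $\displaystyle\log\cos\theta\ge-\frac{\theta^2}2-\frac{\theta^4}{12}-\frac{\theta^6}{45(1-\theta^2/3)}$\,.
\end{Lem}
\begin{proof}
With $t=\theta^2$, we have $-\log\cos\theta=\sum_{i\ge1}\ell_it^i$, where $\ell_i=\frac1i\sum_{m\ge1}((m-\frac12)\pi)^{-2i}$ is a log-convex sequence starting with $\frac12,\frac1{12},\frac1{45},\frac{17}{2520}$. Hence the coefficients of
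\[
 \big(1-\tfrac t3\big)\sum_{i\ge3}\ell_it^i-\tfrac{t^3}{45}\ =\ \sum_{i\ge4}\big(\ell_i-\tfrac13\ell_{i-1}\big)t^i
\]
change sign once, from negative to positive. Divided by a suitable power of $t$, this function is thus increasing. At $t=2$ it equals $0.1749\ldots-\frac8{45}<0$.
\end{proof}

\section{Proofs for section~\ref{sec:Hyp}}
By $\Hy_{n,r,b}=\Hy_{r,n,r+b-n}$, and by passing to the complement of the sample, we may assume that $P=\Hy_{n,N/2,N/2}$ with $N$ even and $1\le n\le n'\coloneqq N-n$. Then
\[
 \nu=\frac{nn'}{N-1}\,,\qquad
 \PP(S=k)=\binom n{(n+k)/2}\binom{n'}{(n'+k)/2}\Big/\binom N{N/2}\,.
\]
Match each red ball with a blue one, and let $K$ be the number of pairs from which exactly one ball is drawn. Given $K$, the colours of these single balls are independent and fair. So \eqref{Eq:mix} holds, with $K\le n$.

In the next two lemmas we assume $\nu\ge4$, whence $n\ge5$ and $N\ge16$. We put
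\[
 \kappa_0\coloneqq\frac{N-3\nu}{N-3}=1-\frac{3(n-1)(n'-1)}{(N-1)(N-3)}\,,\qquad
 \kappa\coloneqq\max\{\kappa_0,\tfrac14\}\in[\tfrac14,1]\,.
\]
If $n<n'$, then $4\nu\le N+1$ and so $\kappa=\kappa_0$. If $n=n'$, then $\kappa=\frac14$, $\nu\ge\frac{64}{15}$, and $\kappa-\kappa_0=\frac3{4(N-1)(N-3)}\le\frac1{260}$. In either case $\kappa_0\nu\ge1$.

Instead of the characteristic function of $S$, we use a nonperiodic substitute, which a maximum principle allows us to bound from both sides. Let $u_n(\alpha)\coloneqq\cos^n\alpha$ for $|\alpha|\le\frac\pi2$ and $u_n(\alpha)\coloneqq0$ otherwise, and let $g$ be the convolution $u_n\ast u_{n'}$, normalised to $g(0)=1$. The classical formula
\[
 \int u_n(\alpha)\,\e^{-\mathrm ik\alpha}\dd\alpha=\pi2^{-n}\binom n{(n+k)/2}\quad\text{ for }k\equiv n\bmod2\,,
\]
together with $(u_n\ast u_{n'})(0)=\int u_N$, yields \eqref{Eq:inv} with $\theta_0=\pi$.

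\begin{Lem}\label{Lem:g}
Let $\nu\ge4$, $d\coloneqq\min\{4\nu,N+1\}$, and $0<\theta<\pi$. Then
\[
 g(\theta)\le\cos^d\tfrac\theta2\,,\qquad
 g(\theta)\le\exp\big(-\tfrac{\nu\theta^2}2-\tfrac{\kappa_0\nu\theta^4}{12}\big)\,,\qquad
 g(\theta)\ge\cos^{\nu/\kappa}(\sqrt\kappa\,\theta)\ \text{ if }\sqrt\kappa\,\theta\le\tfrac\pi2\,.
\]
\end{Lem}
\begin{proof}
1. The function $g\ge0$ is $C^2$, with $g(\pi)=0$. Let $\beta\coloneqq\theta-\alpha$, and let $\langle\cdot\rangle$ denote integration against $u_n(\alpha)u_{n'}(\beta)\dd\alpha/\int u_N$. Differentiating either factor or both, we get
\[
 g=\langle1\rangle\,,\qquad g'=-n\langle\tan\alpha\rangle=-n'\langle\tan\beta\rangle\,,\qquad g''=nn'\langle\tan\alpha\tan\beta\rangle\,.
\]
So $Ng'=-nn'\langle\tan\alpha+\tan\beta\rangle$, and $(\tan\alpha+\tan\beta)\cot\theta=1-\tan\alpha\tan\beta$ gives
\[
 Lg\coloneqq g''-N\cot\theta\,g'-\nu(N-1)g=0\quad\text{ on }\mathopen]0,\pi\mathclose[\,.
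\]
If $Lu\le0$ on an open subinterval and $u\ge g$ at its endpoints, then $u\ge g$ throughout, since a negative minimum of $u-g$ would give $L(u-g)>0$. The same holds with the inequalities reversed. Each of the three claimed bounds $u$ satisfies the endpoint conditions, so it remains to find the sign of $Lu$.

\smallskip
2. For $u=\cos^d\frac\theta2$, we have $Lu/u=\frac d4(d-1-N)\tan^2\frac\theta2+(N-1)(\frac d4-\nu)\le0$.

\smallskip
3. For the second bound, put $t=\theta^2$. Using $\theta\cot\theta\le1-\frac t3-\frac{t^2}{45}-\frac{2t^3}{945}$ and $\nu-\kappa_0=\frac N3(1-\kappa_0)$, we get
\begin{align*}
 \frac{Lu}{\nu u}&=\nu t\big(1+\tfrac{\kappa_0t}3\big)^2-\kappa_0t+N\Big(\big(1+\tfrac{\kappa_0t}3\big)\theta\cot\theta-1\Big)\\
 &\le\Big(\tfrac{2\nu\kappa_0}3-N\,\tfrac{1+5\kappa_0}{45}\Big)t^2+\Big(\tfrac{\nu\kappa_0^2}9-N\,\tfrac{2+7\kappa_0}{945}\Big)t^3 .
\end{align*}
Here $\frac\nu N=\frac{\nu(1-\kappa_0)}{3(\nu-\kappa_0)}\le\frac{4(1-\kappa_0)}{3(4-\kappa_0)}$. So the first coefficient is nonpositive because of $35\kappa_0^2-21\kappa_0+4>0$, and the second because of
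$140\kappa_0^2(1-\kappa_0)\le\min\{35\kappa_0,21\}\le(4-\kappa_0)(2+7\kappa_0)$.

\smallskip
4. For the third bound, put $\omega\coloneqq\sqrt\kappa\in[\frac12,1]$ and $\tau\coloneqq\tan\omega\theta$. With $b_i\coloneqq2\sum_{m\ge1}(m\pi)^{-2i}$, we have
\[
 \omega\cot\omega\theta-\cot\theta=\sum_{i\ge1}b_i(1-\omega^{2i})\theta^{2i-1}\,,\qquad
 \tau=\sum_{i\ge1}b_i(4^i-1)(\omega\theta)^{2i-1}.
\]
Since $\sum_{l=0}^{i-1}\omega^{-2l}\le\frac{4^i-1}3$, the first series is termwise at most $\frac{1-\kappa}{3\omega}$ times the second. Hence
\[
 \frac{Lu}{\nu u}=\Big(\frac\nu\kappa-1\Big)\tau^2-\frac{N\tau}\omega(\omega\cot\omega\theta-\cot\theta)
 \ \ge\ \frac{\tau^2}{3\kappa}(N-3)(\kappa-\kappa_0)\ \ge\ 0\,.\qedhere
\]
\end{proof}

\begin{Lem}\label{Lem:HypEdge}
There is a convex function $C$ on $[\frac14,1]$ with $C(\frac14)\le0.00485$, $C(\frac12)\le0.01353$, and $C(1)\le0.0372$, such that $\nu\ge4$ implies
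\[
 \big|\sigma^2\Delta_j-M(\kappa,y)\big|\ \le\ \frac{C(\kappa)}\nu+\epsilon\quad\text{ for all }j\,,\qquad
 \epsilon\coloneqq\frac{1.23\,(\kappa-\kappa_0)}{12\pi}+\frac{\cos^d1}{6\pi\sin^21}\,.
\]
Here $\epsilon\le0.00013$ if $n=n'$, and $\epsilon\le0.000004$ if $n<n'$.
\end{Lem}
\begin{proof}
Write $A=A_\kappa$, $z\coloneqq\nu\theta^2$, and
\[
 U\coloneqq2.6+5.2\,\big(1-\tfrac{\kappa z}2\big)^2,\qquad V\coloneqq10.1\,\kappa^2z\,,\qquad
 \eta\coloneqq\tfrac1{12}(\kappa-\kappa_0)\nu\theta^4 .
\]

1. We claim that $R-1-A\ge-\theta^4V/360$. As $R\ge0$, we may assume $1+A>0$. With $\zeta\coloneqq\kappa\theta^2$,
\[
 1+A=1+\frac{\zeta(2-\nu\zeta)}{12\kappa}\ \le\ 1+\max\Big\{\frac{\zeta(2-4\zeta)}3,\frac{\zeta(2-4\zeta)}{12}\Big\}\ \le\ 1.26\,\Big(1-\frac\zeta3\Big)\,,
\]
the last step by two negative discriminants. The first inequality shows that $\zeta<2$. Lemmas~\ref{Lem:g} and~\ref{Lem:cos}, and $\theta/\sin\theta\ge\e^{\theta^2/6}$, now give $R\ge\e^{A}\e^{-x}\ge(1+A)(1-x)$ with $x\coloneqq\frac{\kappa^2\nu\theta^6}{45(1-\zeta/3)}$. The claim follows, since $8\cdot1.26<10.1$.

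\smallskip
2. Let $\theta\le2$, and write $\theta/\sin\theta=\e^{\theta^2/6}(1+b)$. Then $b$ is a power series in $\theta^2$ with nonnegative coefficients and leading term $\theta^4/180$, and $b(2)=0.12926\ldots$\,. So $b\le\frac{\theta^4}{180}(1+0.114\,\theta^2)$ by convexity. From $\kappa_0\nu\ge1$ we get $A\le A+\eta\le\frac{\theta^2}6-\frac{\theta^4}{12}\le\frac1{12}$ and $A+0.114\,\theta^2\le0.237$. Hence
\[
 b\,\e^A\le1.3\,\frac{\theta^4}{180}\,,\qquad \e^A-1-A\le1.04\,\frac{A^2}2\,,\qquad(1+b)(\e^{A+\eta}-\e^A)\le1.23\,\eta\,.
\]
Since $R\le(1+b)\e^{A+\eta}$ by Lemma~\ref{Lem:g}, adding these gives $R-1-A\le\theta^4U/360+1.23\,\eta$.

For $\theta>2$ we use $R-1-A\le R+A^2/4\le R+\theta^4U/360$ and, by Lemma~\ref{Lem:g} and $d\ge3\nu$,
\[
 \frac\nu{2\pi}\int_2^\infty R\psi\dd\theta\le\frac\nu{2\pi}\int_1^{\pi/2}\frac{\cos^{d-1}\alpha}{\sin\alpha}\dd\alpha\le\frac{\cos^d1}{6\pi\sin^21}\,.
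\]

3. Now \eqref{Eq:rem} yields the asserted inequality with
\[
 C(\kappa)\coloneqq\frac1{720\pi}\int_0^\infty\max\{U,V\}\,\frac z2\,\e^{-z/2}\dd z\,,
\]
which is convex because $U$ and $V$ are convex in $\kappa$. The integrals of $1,z,z^2$ against $\frac z2\e^{-z/2}$ are $2,8,48$. For $\kappa=\frac14,\frac12,1$, respectively, $\max\{U,V\}$ is at most
\[
 7.8-1.3z+0.12z^2\,,\qquad U+V\,,\qquad 10.1z+7.8\cdot\mathbf 1_{\{z\le0.54\}}+1.3z(z-11.2)_+\,,
\]
with the integrals $10.96$, $30.6$, and less than $84$. The bounds for $\epsilon$ follow from $d\ge16$ and $\kappa-\kappa_0\le\frac1{260}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Hyp}]
1. \emph{We have $\sigma^2\Delta_j<c_1$ if $j\in\{4,5,6\}$ and $n\le3j-5$.}

By \eqref{Eq:T}, $T_j(k)$ is convex in $k\le3j-5$. Extend $T_j$ by linear interpolation. Then \eqref{Eq:mix} and Jensen's inequality give $\sigma^2\Delta_j\le e_j(\nu)\coloneqq\frac\nu4(G_j(\nu)-T_j(\nu))$. The function $e_j$ increases up to $j-1$, and its values at the subsequent nodes, rounded upwards, are:
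\[
\begin{array}{c|ccccc}
 k&j-1&j+1&j+3&j+5&j+7\\\hline
 e_4(k)&0.01570&0.01393&0.00975\\
 e_5(k)&0.01242&0.01497&0.01358&0.01118\\
 e_6(k)&0.00912&0.01351&0.01449&0.01379&0.01238
\end{array}
\]
On an interval $[k,k+2]$ between nodes, replacing $G_j$ by its chord turns $e_j$ into a function bounded by $\frac{(k+1)^2}{k(k+2)}\max\{e_j(k),e_j(k+2)\}$. By \eqref{Eq:G}, $G_j$ is convex on each of these intervals except the last one in each row, and so $e_j\le\frac{16}{15}\cdot0.0157<0.0168$ there. On the last one, $k\ge5$ and $y^2\ge\frac{16}7$, hence $y\phi(y)\le\frac15$ and $-G_j''\le1/(14k^2)$. There we get
\[
 e_j\ \le\ \frac{36}{35}\cdot0.01393+\frac{k+2}4\cdot\frac1{28k^2}\ <\ 0.0169\,.
\]

2. \emph{The case $\nu\ge4$.} Lemma~\ref{Lem:HypEdge} and \eqref{Eq:M} give $\sigma^2\Delta_j\ge-0.0056-0.0093-0.00013>-c_1$. We turn to upper bounds. If $n=n'$, then
\[
 \sigma^2\Delta_j\le0.015633+\tfrac{15}{64}\cdot0.00485+0.00013<0.01691\,.
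\]
Let $n<n'$. It suffices to show $B(\kappa)\coloneqq M(\kappa,y)+C(\kappa)/\nu\le0.01694$ in the cases not settled by step~1. For fixed $y$ and $\nu$, the function $B$ is convex, with $B(\frac14)<0.01685$ and $B(\frac12)<0.0166$. So we may assume $\kappa>\frac12$, and need only bound $B(1)$.

With $x\coloneqq\frac{n-1}{N-2}\le\frac12$, we have $3x(1-x)\le1-\kappa<\frac12$, and therefore $\nu\ge(1-x)n\ge0.7886\,n$. By parity and step~1, we may assume $n\ge6,9,12,15$ for $j=3,4,5,6$, respectively. Hence the following table covers all cases. It uses that $M(1,y)$ is nonpositive for $y\le1$, increasing for $1\le y^2\le2+\sqrt3$, and decreasing thereafter.
\[
\begin{array}{c|c|c|c}
 j&\nu&M(1,y)\le&B(1)\le\\\hline
 \text{any}&\ge11.2&0.01358&0.01691\\
 1,2&\ge4&0&0.00930\\
 3&\ge4.73&0.00800&0.01587\\
 4&\ge7.09&0.01016&0.01541\\
 5&\ge9.46&0.01185&0.01579\\
 \ge7&[10,\,11.2]&0.01317&0.01689\\
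 \ge7&[8.5,\,10]&0.01239&0.01677\\
 \ge7&[6.3,\,8.5]&0.01067&0.01658\\
 \ge7&[4,\,6.3]&0.00645&0.01575
\end{array}
\]

3. \emph{The case $\nu<4$ and $n\ge5$.} There are nine such laws: $n=5$ with $N\le20$, $n=6$ with $N\le14$, and $n=7$ with $N=14$. For all of them, $\frac{25}9\le\nu<4$. For $j\le3$ we have, rounded to four places:
\[
\begin{array}{ccc|c|c||ccc|c|c}
 n&N&j&\PP(|S|>j)&\sigma^2\Delta_j&n&N&j&\PP(|S|>j)&\sigma^2\Delta_j\\\hline
 5&10&2&13/63&0.0165&6&12&1&131/231&0.0109\\
 5&12&2&8/33&0.0157&6&12&3&37/462&0.0140\\
 5&14&2&38/143&0.0144&6&14&1&254/429&0.0099\\
 5&16&2&11/39&0.0130&6&14&3&4/39&0.0147\\
 5&18&2&5/17&0.0117&7&14&2&491/1716&0.0158\\
 5&20&2&98/323&0.0106&&&&&
\end{array}
\]
For $j\ge4$, the upper bound follows from step~1, or from $G_j(\nu)<0.001$ if $j\ge7$. The lower bound follows from $\PP(|S|>j)\le\frac{14}{3003}$ if $j\ge5$, and from $\Delta_4\ge2\Phi(-2.4)-\frac{21}{646}>-0.0162$. Here $\frac{21}{646}$ is the largest value of $\PP(|S|>4)$ for odd $n$, attained for $n=5$ and $N=20$.

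\smallskip
4. \emph{The case $n\le4$.} If $j>n$, then $0<\sigma^2\Delta_j\le\frac n4G_{n+1}(n)$, which is $c_1$ for $n=2$ and less than $0.0157$ for $n=1,3,4$. In the four remaining cases, $\Delta_j$ is an explicit function of $\nu$.

\emph{Let $n=2$, $j=1$.} Then $\Delta_1=G_1(\nu)-\frac\nu4$. If $N=4$, then $\nu=\frac43$, and we get the exceptional value stated in the theorem. Otherwise $\nu\in[\frac85,2]$, where $\Delta_1$ decreases from $0.0291\ldots$ to $-0.0204\ldots$\,, so that $\sigma^2|\Delta_1|<0.015$.

\emph{Let $n=3$, $j=2$.} Then $\nu\in[\frac95,3]$, and $\Delta_2=G_2(\nu)-\frac{\nu-1}8$ is concave there by \eqref{Eq:G}. Its endpoint values and its tangent at $\nu=2$ give $-0.002\le\Delta_2\le0.0748-0.0212\,\nu$. Since $\frac\nu4(a-b\nu)\le\frac{a^2}{16b}$ for $b>0$, we get $\sigma^2|\Delta_2|\le0.0165$.

\emph{Let $n=4$.} Then $\nu\in[\frac{16}7,4]$ and
\[
 q(\nu)\coloneqq\PP(|S|=4)=\frac{(N-4)(N-6)}{8(N-1)(N-3)}=\frac{\nu(5\nu-8)}{64(\nu+2)}\,,\qquad
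 2\nu^2q''=\frac{9\nu^2}{4(\nu+2)^3}\in\big[0.149,\tfrac16\big]\,.
\]
For $j=3$ we have $\Delta_3=G_3-q$ and $2\nu^2G_3''\le\frac{15}{16}\sqrt3\,\phi(\sqrt3)<0.145$, so $\Delta_3$ is concave. Its endpoint values and its tangent at $\nu=3$ give $0\le\Delta_3\le0.0304-0.0042\,\nu$, whence $\sigma^2\Delta_3<0.014$.

For $j=1$ we have $\Delta_1=G_1-\frac\nu4+3q$ and $-2\nu^2G_1''\in[0.484,0.544]$, so $|\Delta_1''|<0.01$. Thus $\Delta_1$ is within $0.0037$ of the chord between its endpoint values $0.02261\ldots$ and $-0.00792\ldots$\,. This gives $-0.012\le\Delta_1\le0.0671-0.0178\,\nu$, whence $\sigma^2|\Delta_1|<0.016$.
\end{proof}

Remarks~\ref{Rems:Hyp} are now immediate.

\section{Proofs for section~\ref{sec:BC}}
After a shift, $P=\B_{p_1}\ast\dots\ast\B_{p_n}$ with all $p_i\in\mathopen]0,1\mathclose[$. Symmetry makes the generating polynomial palindromic, so the $p_i$ can be arranged in pairs $(p,1-p)$, with one $p_i=\frac12$ left over if $n$ is odd. Write $s\coloneqq\sin\theta$ and $r_i\coloneqq4p_i(1-p_i)$, so that $\nu=\sum r_i$. Then \eqref{Eq:inv} holds with $\theta_0=\frac\pi2$ and
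\begin{equation}\label{Eq:cf}
 g(\theta)\coloneqq\EE\,\e^{\mathrm i\theta S}=\prod_{i=1}^n(1-r_is^2)^{1/2}\ \in\ \big[\cos^\nu\theta,\ \e^{-\nu s^2/2}\big]\quad\text{ for }0\le\theta\le\tfrac\pi2\,.
\end{equation}
A pair contributes the factor $1-rs^2=1-r+r\cos^2\theta$. Hence \eqref{Eq:mix} holds with $K$ being twice a sum of independent $\B_r$ variables, one for each pair, plus $1$ if $n$ is odd. In particular
\begin{equation}\label{Eq:varK}
 \operatorname{Var}K\le2\nu\,,\qquad \EE S^4=\EE(3K^2-2K)\le3\nu^2+4\nu\,.
\end{equation}
In this section, $\rho\coloneqq\nu^{-1}\sum r_i^2\in\mathopen]0,1]$ and $\kappa\coloneqq3\rho-2\in[-2,1]$.

\begin{Lem}\label{Lem:BCEdge}
If $\nu\ge5$, then $|\sigma^2\Delta_j-M(\kappa,y)|\le0.34/\nu$ for all $j$.
\end{Lem}
\begin{proof}
We compare $R$ with its analogue for a Poisson difference. Put $A\coloneqq A_\kappa$, $\bar A\coloneqq A_{-2}=A+\frac14\rho\nu\theta^4$, and $\delta\coloneqq\frac2{3\pi^2}\nu\theta^6$. For $\theta<\frac\pi2$, put
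\[
 \Lambda\coloneqq\log R\ \le\ \bar\Lambda\coloneqq\log\tfrac\theta s+\tfrac\nu2(\theta^2-s^2)\,.
\]
From $s^2\le\theta^2-\frac{\theta^4}3+\frac{2\theta^6}{45}$ we get
\begin{equation}\label{Eq:Lbar}
 \bar\Lambda\ \ge\ \bar A-\tfrac1{45}\nu\theta^6\ \ge\ \tfrac16\theta^2+\tfrac19\nu\theta^4\,.
\end{equation}
So $\bar\Lambda^2/2\ge\nu\theta^6/27$, and hence $\e^{\bar\Lambda}\ge1+\bar A$. In steps 1 and 2 we prove
\begin{equation}\label{Eq:pointwise}
 |R-1-A|\ \le\ \e^{\bar\Lambda}-1-\bar A+\delta\quad\text{ for }0<\theta<\tfrac\pi2\,.
\end{equation}

1. For $0<r\le1$, the derivative of $\frac1{2r}\log(1-rs^2)+\frac{s^2}2+\frac{r\theta^4}4$ with respect to $\theta$ is
\[
 r\theta^3-\frac{rs^3\cos\theta}{1-rs^2}\ \le\ \theta^3\,\frac{r(1-r)s^2}{1-rs^2}\ \le\ \theta^3\tan^2\frac\theta2\ \le\ \frac{4\theta^5}{\pi^2}\,.
\]
The first step uses $(s/\theta)^3\ge(1-\frac{\theta^2}6)^3\ge\cos\theta$, and the second is equivalent to $(1-r-r\cos\theta)^2\ge0$. Integrating, multiplying by $r=r_i$, and summing, we get $\Lambda\le\bar\Lambda-\bar A+A+\delta$. So $\Lambda\le\Lambda_1\coloneqq\min\{\bar\Lambda,\bar\Lambda-\bar A+A+\delta\}$. By \eqref{Eq:Lbar}, $2\bar\Lambda+\delta\ge\frac13\nu\theta^4\ge\bar A-A$, and so $|\Lambda_1|\le\bar\Lambda$. Thus
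\[
 R-1-A\le(\e^{\Lambda_1}-1-\Lambda_1)+(\Lambda_1-A)\le(\e^{\bar\Lambda}-1-\bar\Lambda)+(\bar\Lambda-\bar A+\delta)\,.
\]

2. Since $\frac1{2r}\log(1-rs^2)$ is concave in $r$, we have $\log g\ge\rho\nu\log\cos\theta-(1-\rho)\nu s^2/2$. If $\theta^2\le2$, then Lemma~\ref{Lem:cos} gives $R-1-A\ge\Lambda-A\ge-\nu\theta^6/15\ge-\delta$. If $\theta^2>2$, then $\bar A\ge\frac{11}3$, and \eqref{Eq:Lbar} gives $\e^{\bar\Lambda}\ge\e^{2\bar A/3}\ge2(1+\bar A)$. So in this case $R-1-A\ge-1-\bar A\ge-(\e^{\bar\Lambda}-1-\bar A)$. This proves \eqref{Eq:pointwise}.

\smallskip
3. We have $|A|\le\bar A$, $\nu\int_0^\infty\bar A\psi=\frac12$, and $\nu\int_0^\infty\delta\psi\le0.541/\nu$. For $\theta\ge\frac\pi2$ we have $1+2\bar A-\delta\le\frac14\nu\theta^4$, and
\[
 \nu\int_{\pi/2}^\infty\tfrac14\nu\theta^4\psi\dd\theta=\tfrac14\big(2+\tfrac{\pi^2\nu}4\big)\e^{-\pi^2\nu/8}\le\frac{0.04}\nu\,.
\]
With \eqref{Eq:pointwise}, this gives
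\begin{equation}\label{Eq:J}
 \nu\int_0^\infty|R-1-A|\,\psi\dd\theta\le J-\frac12+\frac{0.581}\nu\,,\qquad
 J\coloneqq\nu\int_0^{\pi/2}\big(\psi(\sin\theta)-\psi(\theta)\big)\dd\theta\,.
\end{equation}
Substitute $w=\sin^2\theta$ in the first term of $J$ and $w=\theta^2$ in the second, and integrate by parts. With $\lambda\coloneqq\nu/2$, we obtain $J=\lambda^2\int_0^\infty\e^{-\lambda w}Q(w)\dd w$, where
\[
 Q(w)=2\log\frac2{1+\sqrt{1-w}}=\sum_{i\ge1}\binom{2i}i\frac{w^i}{i\,4^i}\ \text{ for }w\le1\,,\qquad
 Q(w)=\log\frac4{\min\{w,\pi^2/4\}}\ \text{ for }w>1\,.
\]
Let $Q_1(w)\coloneqq(Q(w)-\frac w2-\frac{3w^2}{16})_+$. Then $\int_0^1Q_1(w)w^{-3}\dd w=\frac58(1-\log2)<0.1918$. Since $Q_1(1)<0.699$ and $\frac1w+\frac12+\frac{3w}8>1.724$, we have $Q_1(w)\le1.73\,(1.41-w)_+$ for $w\ge1$, and so $\int_1^\infty Q_1(w)w^{-3}\dd w<0.1032$. Using $\lambda^3\e^{-\lambda w}\le27\e^{-3}w^{-3}$, we conclude that
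\[
 J\le\frac12+\frac1\lambda\Big(\frac38+\frac{27}{\e^3}\cdot0.295\Big)\le\frac12+\frac{1.544}\nu\,.
\]
As $1.544+0.581<2\pi\cdot0.34$, the lemma follows from \eqref{Eq:rem} and \eqref{Eq:J}.
\end{proof}

\begin{proof}[Proofs for Theorem~\ref{Thm:BC} and Remarks~\ref{Rems:BC}]
1. \emph{The central atom.} Let $n$ be even and $v\coloneqq\sigma^2$. As in \citet{BCV}, \eqref{Eq:inv} and \eqref{Eq:cf} give
\[
 \PP(S=0)\le\frac2\pi\int_0^{\pi/2}\e^{-2v\sin^2\theta}\dd\theta=\e^{-v}I_0(v)\,,
\]
that is, $\sigma^2\Delta_1\le h(v)$. Conversely, given $v>0$, the laws $\B_{m,p}\ast\B_{m,1-p}$ with $p=v/(2m)$ satisfy $\sigma^2\to v$ and $g\to\e^{-2vs^2}$ for $m\to\infty$, and so $\sigma^2\Delta_1\to h(v)$.

We have $h(1)=0.082834\ldots$\,. In steps 2--5 we show $\sigma^2\Delta_j\ge-0.0825$ for all $j$, and $\sigma^2\Delta_j\le0.0825$ for $j\ge2$. In step~6 we locate the maximum of $h$.

\smallskip
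2. \emph{The lower bound.} For $\nu\ge5$, Lemma~\ref{Lem:BCEdge} and \eqref{Eq:M} give $\sigma^2\Delta_j\ge-0.0083-0.068$. If $\nu<1$, then $n$ is even and $\sigma^2\Delta_j\ge-\sigma^2\PP(S\ne0)\ge-\sigma^4>-\frac1{16}$. So let $1\le\nu\le5$.

\emph{Let $j\le2$.} For $\theta<\frac\pi2$ we have $\sin j\theta\ge0$, and $R\ge(\e^{\theta^2/2}\cos\theta)^\nu\ge1-\nu\theta^4/4$ by \eqref{Eq:cf} and Bernoulli's inequality. For $\theta\ge\frac\pi2$ we have $|R-1|=1\le\nu\theta^4/4$. So \eqref{Eq:Delta} gives $\sigma^2\Delta_j\ge-\frac1{4\pi}>-0.08$.

\emph{Let $j\in\{3,4\}$.} The table \eqref{Eq:T} and the monotonicity of the increments show that $T_j(k)\le0.33\,k/j^2$ for all $k$. So $\Delta_j\ge G_j(\nu)-0.33\,\nu/j^2$. For $\nu\le j$, this gives $\sigma^2\Delta_j\ge-0.33/4=-0.0825$. On $[j,5]$, the lower bound for $\Delta_j$ is increasing, by \eqref{Eq:G} and $y^3\phi(y)\ge0.39$, and its initial value exceeds $-0.04$.

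\emph{Let $j\ge5$.} By \eqref{Eq:varK}, $\PP(|S|>j)$ is at most $\EE\big(S^2(S^2-4)\big)/1152\le\frac{75}{1152}$ if $S$ is even, and at most $\EE S^4/7^4\le\frac{95}{2401}$ if $S$ is odd. So $\sigma^2\Delta_j>-0.082$.

\smallskip
3. \emph{The upper bound for $j\ge3$ and $\nu\le6$.} If $j\ge5$ or $\nu\le j$, then already $\frac\nu4G_j(\nu)<0.063$. Let $j\in\{3,4\}$ and $j\le\nu\le6$. By \eqref{Eq:T} and the monotonicity of $T_j$, we have $T_j(k)\ge2^{-j-5}(k-j+1)(j+17-k)$ whenever $k-j$ is odd. So \eqref{Eq:mix} and \eqref{Eq:varK} give
\[
 \Delta_3\le G_3(\nu)-\frac{20\nu-\nu^2-40}{256}\,,\qquad \Delta_4\le G_4(\nu)-\frac{22\nu-\nu^2-63}{512}\,.
\]
By \eqref{Eq:G}, $G_3$ lies below its tangent at $\nu=5$, and $G_4(\nu)\le G_4(4)+0.029\,(\nu-4)$. The resulting bounds for $\Delta_j$ are convex in $\nu$, and less than $0.052$ at $\nu=j$ and at $\nu=6$. Thus $\sigma^2\Delta_j<0.078$.

\smallskip
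4. \emph{The upper bound for $j\ge4$ and $\nu\ge6$.} By Lemma~\ref{Lem:BCEdge}, it suffices to bound $M(\kappa,y)+0.34/\nu$ for $\kappa\in\{-2,1\}$. For $\kappa=1$ we get less than $0.071$. With $t\coloneqq\min\{y^2,\frac83\}$ we have $1/\nu\le t/16$, and so
\[
 M(-2,y)+\frac{0.34}\nu\ \le\ y\phi(y)\,\frac{4-t}{12}+\frac{0.34\,t}{16}\ <\ 0.0824\,,
\]
using $y\phi(y)\le0.242$ if $t\le\frac32$, and $y\phi(y)\le0.231$ otherwise.

\smallskip
5. \emph{The upper bound for $j=2$, and for $j=3$ with $\nu\ge6$.} If $j=2$, we may assume $\nu\ge2$, since $\frac12G_2(2)<0.079$. In this case some $r_i$ equals $1$, and so $g\le\sqrt{1-s^2}\,\e^{-(\nu-1)s^2/2}$. If $j=3$, we use \eqref{Eq:cf} and discard the range where the kernel $\sin3\theta/\sin\theta=3-4s^2$ is negative. With $s$ as the variable of integration and $w\coloneqq s^2$, we get
\begin{equation}\label{Eq:j23}
 \frac{2\pi}\nu\,\sigma^2\Delta_j\ \le\ \int_0^{s_j}\Big(k_j(w)-\frac{\sin js}s\Big)\e^{-\nu s^2/2}\dd s-\int_{s_j}^\infty\sin(js)\,\psi(s)\dd s\,,
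\end{equation}
where $s_2\coloneqq1$, $s_3\coloneqq\frac{\sqrt3}2$, and
\[
 k_2(w)\coloneqq2\sqrt{(1-w)\e^w}\le2-\tfrac{w^2}2-\tfrac{w^3}3\,,\qquad
 k_3(w)\coloneqq\frac{3-4w}{\sqrt{1-w}}\le3-\tfrac{5w}2-\tfrac{7w^2}8-\tfrac{9w^3}{16}\,.
\]

The last integral in \eqref{Eq:j23} is nonnegative. To see this, split it at $a\coloneqq\pi/j$. Since $\sin j(a+u)\ge-ju$ and $\psi(a+u)\le\psi(a)\e^{-\nu au}$ for $u\ge0$, the part beyond $a$ is at least $-\psi(a)j/(\nu a)^2$. This is at least $-0.21\,\psi(a)$ for $j=2$, and at least $-0.076\,\psi(a)$ for $j=3$. The part before $a$ is at least $\frac{1+\cos2}2\psi(a)>0.29\,\psi(a)$ for $j=2$. For $j=3$ it is at least
\[
 \int_0^{0.18}\sin(3u)\,\psi(a-u)\dd u\ \ge\ \psi(a)\int_0^{0.18}2.85\,u\,(1+5.7u)\dd u\ >\ 0.077\,\psi(a)\,.
\]

In the first integral, bound the sine from below by its Taylor polynomial of degree $7$. This gives $k_j(w)-\frac{\sin js}s\le w(\alpha-\beta w)$ with $(\alpha,\beta)=(2,\,2.9)$ for $j=3$. For $j=2$ it gives the bound $w(\frac43-\frac{23}{30}w-0.3w^2)$, so that $(\alpha,\beta)=(1.41,\,1.06)$ works, by $w^2\ge w-\frac14$. With $b\coloneqq\frac{3\beta}{2\alpha}$, we have $\alpha-\beta w\le\frac23\alpha\,\e^{1/2-bw}$. Hence, maximising at $\nu=4b$,
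\[
 \sigma^2\Delta_j\ \le\ \frac\alpha{3\pi}\sqrt{\frac{\pi\e}2}\,\frac\nu{(\nu+2b)^{3/2}}\ \le\ \frac2{27\pi}\sqrt{\frac{\pi\e\,\alpha^3}{2\beta}}\ <\ 0.081\,.
\]

6. \emph{The maximum of $h$.} From $I_0(1)/\e=0.4657596\ldots$ and $I_1(1)/\e=0.2079104\ldots$ we get $h'(1)=0.00101\ldots$ and $h''(1)=-0.0978\ldots$\,. Write $h(v)=v\,(h_1(v)-h_2(v))$ with the completely monotone function $h_1(v)\coloneqq\e^{-v}I_0(v)$. On $[1,1.02]$ we have $h_2''\ge0$ and $|h_2'''|\le\frac{15}8\phi(\frac12)$, and hence $h'''\le3h_1''(1)+1.02\cdot\frac{15}8\phi(\frac12)<1.7$. So $h$ is concave there, and $h'(1.02)<0$. Thus $h$ has a local maximum at some $v_0\in\mathopen]1,1.02\mathclose[$, with $h(1)<h(v_0)\le h(1)+0.02\,h'(1)<0.08286$.

To see that it is the unique global one, write, with $\nu=4v$,
\[
 2\pi h(v)=\int_0^\infty k(s)\,\nu s\,\e^{-\nu s^2/2}\dd s\,,\qquad
 k(s)\coloneqq\frac1s\Big(\frac{\mathbf 1_{\{s<1\}}}{\sqrt{1-s^2}}-\frac{\sin s}s\Big)\,.
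\]
On $]0,1[$, the function $k$ has nonnegative Taylor coefficients and increases from $0$ to $\infty$. On $]1,\infty[$ it is at most $\pi^{-2}$. So $k-2\pi h(v_0)$ changes sign exactly twice. A Laplace transform has at most as many real zeros, counted with multiplicity, as the transformed function has sign changes, see \citet[Part Five, Problem~80]{PS}. Hence the double zero $v_0$ is the only zero of $h-h(v_0)$, and $c_2=h(v_0)$.
\end{proof}

\section{Proofs for section~\ref{sec:Lower}}\label{sec:Proofs3}
\begin{proof}[Proofs for Theorem~\ref{Thm:Lower} and Remarks~\ref{Rems:Lower}]
1. Let $P=\B_{p_1}\ast\dots\ast\B_{p_n}$ with $\sigma$ large, and let $f$ be the characteristic function of the centred law. Define $\gamma$ and $\kappa$ by letting $\gamma\sigma^3$ and $-\kappa\sigma^2/2$ be the third and fourth cumulants. Then $|\gamma|\le1/\sigma$ and $\kappa\in[-2,1]$. All constants implied below are absolute.

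For $|t|\le\pi$ we have $|f(t)|\le\exp(-2\sigma^2t^2/\pi^2)$. For $|t|\le1$, the fifth derivative of $\log(1-p+p\,\e^{\mathrm it})$ is $O(p(1-p))$. So, for $|t|$ below a small absolute constant and $u\coloneqq\sigma t$,
\[
 \frac{t/2}{\sin(t/2)}f(t)=\e^{-u^2/2}\Big(1-\frac{\mathrm i\gamma u^3}6+\frac{2u^2-\kappa u^4}{48\sigma^2}\Big)+O\big((\gamma^2+\sigma^{-3})\,u^2\e^{-u^2/4}\big)\,.
\]
Let $a=\mu+\alpha\sigma$ and $b=\mu+\beta\sigma$ belong to $\Z+\frac12$, with $a\le b$. Inserting these estimates into
\[
 P(\,]a,b[\,)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\e^{-\mathrm i\alpha\sigma t}-\e^{-\mathrm i\beta\sigma t}}{2\mathrm i\sin(t/2)}\,f(t)\dd t
\]
gives the usual Edgeworth expansion
\[
 P(\,]a,b[\,)-\big(\Phi(\beta)-\Phi(\alpha)\big)=E(\beta)-E(\alpha)+O(\gamma^2+\sigma^{-3})\,,
\]
where $E(x)\coloneqq\frac\gamma6(1-x^2)\phi(x)+M(\kappa,x)/(2\sigma^2)$.

We may pass to a subsequence along which $\sigma^2D(P)$ converges to its lower limit, and assume that this is finite. Choosing $\alpha\to0$ and $\beta\to1$ then shows that $\gamma=O(\sigma^{-2})$. Next choose $\alpha\to-\sqrt3$ and $\beta\to\sqrt3$. The first term of $E$ is even and contributes $o(\sigma^{-2})$. The second is odd, and $M(\kappa,\sqrt3)=\sqrt3\,\phi(\sqrt3)/12=c_3$ for every $\kappa$. Hence $\liminf\sigma^2D(P)\ge c_3$.

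\smallskip
2. Let $m(\kappa)\coloneqq\max_{y\ge0}|M(\kappa,y)|$. This function is convex and at least $c_3$, and $m(\frac23)=c_3$ by \eqref{Eq:M}. The points $y=j/\sqrt\nu$ become dense for $\nu\to\infty$. So Lemmas~\ref{Lem:HypEdge} and~\ref{Lem:BCEdge} show that $\sigma^2D(P)-m(\kappa)\to0$ for $\sigma\to\infty$ within either symmetric class, with $\kappa$ as in the respective lemma.

For hypergeometric laws with $n/N\to x\in[0,\frac12]$, we have $\kappa\to1-3x(1-x)$. This covers $[\frac14,1]$, and equals $\frac23$ for $x=\frac{3-\sqrt5}6$. For the laws $\B_{n,p}\ast\B_{n,1-p}$, every limit of $\kappa$ in $[-2,1]$ occurs. By convexity and \eqref{Eq:M}, the ranges of $m$ on these two intervals are $[c_3,m(\frac14)]$ and $[c_3,m(-2)]$.
\end{proof}

{\footnotesize
\section*{Notes on the references}
Van Nerven's result is quoted from \citet{Mattner}; we have not seen the dissertation itself. The results of Uspensky, Mikhailov, Volkova, and Neammanee serve for comparison only, and we have not rechecked them against the full originals. The lemma number given for \citet{MS} is that of the arXiv version.
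}

\end{document}
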